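# The golden ratio and the sharp rate of Powell's symmetric Broyden method with exact or finite-difference gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case number of iterations that Powell's symmetric Broyden (PSB) method with full steps needs to reach the error $e^{-\Lambda}$. The setting is local: the Hessian at the minimizer is positive-definite, and the starting point and starting matrix have small errors, the latter in the spectral norm. The Hessian is Lipschitz, and the gradients are exact or are finite differences with errors quadratic in the distance to the minimizer. The answer is given by one recursion involving the dimension $n$ and given bounds on the singular values of the initial matrix error. When that error has bounded rank, the answer is
$$\min\{\Lambda^{1/\varphi},\sqrt{n\Lambda}\},\qquad \varphi=\tfrac{1+\sqrt5}{2},$$
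so the dimension-free worst-case error after $k$ iterations is $\exp(-\Theta(k^{\varphi}))$. The upper bound also holds for BFGS and DFP. The lower bound is proved for PSB, provided the class admits initial errors of rank 12 and condition numbers above an absolute constant.

Keywords: derivative-free minimization, quasi-Newton method, superlinear convergence, worst-case complexity.

## 1. Introduction

Ting [12] replaced the gradients in Powell's class of minimization algorithms [10] by finite differences, and studied their global and Q-superlinear convergence. The main example is Powell's dog-leg method [9], which uses the PSB update. Like the earlier theory of Broyden, Dennis and Moré [1], this analysis allows the matrices not to converge to the Hessian. It does not say how many iterations a given accuracy costs.

Explicit rates for symmetric updates with full steps were obtained by Rodomanov and Nesterov [11] and by Jin and Mokhtari [7], for the convex Broyden class. They have the form $(C/k)^{k/2}$, which gives $O(\Lambda/\log\Lambda)$ iterations for the error $e^{-\Lambda}$. For Broyden's unsymmetric method, Gay [4] proved $2n$-step quadratic convergence. Winther [13] and Griewank [6] showed, for conjugate gradients and Broyden-like methods, that the spectrum of the initial error matters in high dimension. On the negative side, Liu, Li and Wen [8] showed that BFGS with exact line searches can have Q-order one. I know of no published matching bounds for PSB.

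This paper gives such bounds, uniformly in the dimension and in the singular values of the initial error. Two effects determine them. An eigenvalue of the matrix error can occupy the method for about $L$ iterations before it falls below $e^{-L}$. In turn, each iteration made while the error in $x$ exceeds $e^{-L}$ can create a new eigenvalue of this kind. If the accuracy $e^{-\Lambda}$ costs $\Lambda^p$ iterations, balancing the two effects gives $p=(1+p)/(2+p)$, that is, $p=1/\varphi$.

The upper bound uses a determinant as a potential, an idea familiar from Byrd and Nocedal [2] and from [11]. Here it is evaluated at an imaginary point, which selects a scale. The lower bound prescribes the iterates first and fits a function to them afterwards, as is usual for counterexamples (see Dai [3]).

Section 2 describes the class of iterations and the recursion. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 solves the recursion in the main cases and applies the results to the dog-leg method.

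## 2. The class of iterations

Norms $\|\cdot\|$ are Euclidean or spectral, and arithmetic is exact. Let $x^*$ be a local minimizer of $f:\mathbb R^n\to\mathbb R$, and let its Hessian $G$ satisfy $\kappa^{-1}I\preceq G\preceq I$. Write $e_k=x_k-x^*$. For $s\ne0$ put
$$S(s,v)=\frac{vs^\top+sv^\top}{\|s\|^2}-\frac{(v^\top s)\,ss^\top}{\|s\|^4}.$$
This matrix has rank at most 2, norm at most $2\|v\|/\|s\|$, and satisfies $S(s,v)s=v$.

A *run* starts from $x_0$ and a symmetric matrix $B_0$. At each $x_k$ it uses any gradient estimate $v_k$ with
$$\|v_k-Ge_k\|\le M\|e_k\|^2. \tag{2.1}$$

**Step 1.** Solve $B_ks_k=-v_k$ and put $x_{k+1}=x_k+s_k$.

**Step 2.** Put $y_k=v_{k+1}-v_k$ and
$$B_{k+1}=B_k+S(s_k,y_k-B_ks_k)=B_k+S(s_k,v_{k+1}). \tag{2.2}$$

The run stops if it reaches $x^*$.

Exact gradients satisfy (2.1) when the Hessian is Lipschitz. Ting uses forward differences with step-size vectors $h_k$ such that
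$$\|h_{k+1}\|\le\min\{C'\|s_k\|^2,\|h_k\|\},\qquad \|h_k\|-\|h_{k+1}\|\le C''\|s_k\|^2 . \tag{2.3}$$
These conditions give $\|h_k\|\le(C'+C'')\|s_k\|^2$. The differencing error is $O(\|h_k\|)$, and descent steps near $x^*$ have $\|s_k\|=O(\|e_k\|)$. So (2.1) holds for these gradients too. Multiplying all $e_k,s_k,v_k$ by $M$ leaves the matrices unchanged, and we take $M=1$ from now on.

Let $\rho=\rho(\kappa)\in(0,1)$ be the constant of Lemma 3.2 below. Fix numbers
$$\rho\ge\sigma_1\ge\dots\ge\sigma_n\ge0 .$$
A run is *allowed* if $\|e_0\|\le\rho$ and, for every $j$, the $j$th largest singular value of $B_0-G$ is at most $\sigma_j$. For an integer $\Lambda\ge1$, let $j(\Lambda)$ be the first index $k$ with $\|e_k\|\le e^{-\Lambda}$. The quantity to be found is
$$K^*(\Lambda)=\sup j(\Lambda),$$
where the supremum is over all $G$ as above and all allowed runs.

Put $d(L)=\#\{j:\sigma_j\ge e^{-L}\}$. Define $F$ and $N$ on the nonnegative integers by $F(0)=0$ and
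$$N(L)=\min\{n,\;d(L)+F(L)\},\qquad F(\Lambda)=\min_{0\le L<\Lambda}\Big\{\frac{\Lambda}{L+1}+L\,N(L)\Big\}. \tag{2.4}$$
By induction, $F$ and $N$ are nondecreasing and $N(L)\ge1$ for $L\ge1$. For positive integers $\Lambda$ and $a$ it follows that
$$\sqrt\Lambda\le F(\Lambda)\le\Lambda,\qquad F(a\Lambda)\le aF(\Lambda). \tag{2.5}$$
Theorems 3.4 and 4.5 bound $K^*$ above and below by multiples of $F$.

For the DFP and BFGS methods, let
$$\Phi(B,s,y)=\Big(I-\frac{ys^\top}{s^\top y}\Big)B\Big(I-\frac{sy^\top}{s^\top y}\Big)+\frac{yy^\top}{s^\top y}.$$
They replace (2.2) by $B_{k+1}=\Phi(B_k,s_k,y_k)$ and by $B_{k+1}^{-1}=\Phi(B_k^{-1},y_k,s_k)$, respectively.

## 3. The upper bound

We begin with a fact about repeated compressions of a symmetric matrix. Given unit vectors $u_k$, write $P_k=I-u_ku_k^\top$.

**Lemma 3.1.** Let $A_0$ be symmetric of rank at most $r$, let $A_{k+1}=P_kA_kP_k$, and let $\tau,\gamma>0$. The number of indices $k$ with
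$$\|A_ku_k\|\ge\tau\quad\text{and}\quad |u_{k+1}^\top A_ku_k|\ge\gamma\|A_ku_k\|$$
is at most $81\gamma^{-2}r\log(1+\|A_0\|^2/\tau^2)$.

*Proof.* Put $R_k=(I+\mathrm iA_k/\tau)^{-1}$ and $\mu_k=\|(I-R_k)u_k\|$. The spectral theorem gives
$$\|R_k\|\le1,\qquad \|R_ku_k\|^2=1-\mu_k^2,\qquad \|R_kA_ku_k\|=\tau\mu_k .$$
The cofactor and block inverse formulas give
$$\det R_{k+1}^{-1}=(u_k^\top R_ku_k)\det R_k^{-1},\qquad R_{k+1}=R_k-\frac{R_ku_ku_k^\top R_k}{u_k^\top R_ku_k}+u_ku_k^\top .$$
Every $|\det R_k^{-1}|$ is at least 1, and $|u_k^\top R_ku_k|^2\le1-\mu_k^2$. Hence
$$\sum_k\mu_k^2\le\log|\det R_0^{-1}|^2\le r\log(1+\|A_0\|^2/\tau^2). \tag{3.1}$$

If $\mu_k\le1/2$, the inverse formula gives $\|R_{k+1}-R_k\|\le(3\mu_k+\mu_k^2)/(1-\mu_k)\le7\mu_k$. The bound $7\mu_k$ is trivial otherwise. For $w=A_ku_k$ we have
$$u_{k+1}^\top w=((I-R_{k+1})u_{k+1})^\top w+u_{k+1}^\top(R_{k+1}-R_k)w+u_{k+1}^\top R_kw .$$
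At a counted index this yields $\gamma\le\mu_{k+1}+8\mu_k$, and so $\gamma^2\le9(\mu_{k+1}^2+8\mu_k^2)$. Sum over these indices and use (3.1). ∎

From now on $u_k=s_k/\|s_k\|$. The next lemma is a spectral-norm version of the bounded deterioration argument of [1]. DFP and BFGS are invariant under linear changes of variables, so for them we first pass to variables in which $G=I$.

**Lemma 3.2.** There are $\rho>0$ and $b\ge1$, depending only on $\kappa$, with the following property. For every allowed run of any of the three methods, there are symmetric matrices $E_k$ and vectors $w_k$ such that:

(a) $\|e_0\|\le1$ and $\|e_{k+1}\|\le\|e_k\|/3$, and the $j$th singular value of $E_0$ is at most $b\sigma_j$;

(b) $E_{k+1}=P_kE_kP_k+D_k$, where $\operatorname{rank}D_k\le4$ and $\|D_k\|\le b\|e_k\|$;

(c) $\|w_k-E_ku_k\|\le b\|e_k\|$ and $\|e_{k+1}\|\le b\|w_k\|\,\|e_k\|$;

(d) $\|w_k\|\le b\,|u_{k+1}^\top w_k|$ whenever $w_k\neq0$.

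*Proof.* Put $\delta_k=y_k-Gs_k$. For PSB take $E_k=B_k-G$ and $w_k=-v_{k+1}/\|s_k\|$. Then
$$E_{k+1}=P_kE_kP_k+S(s_k,\delta_k),\qquad v_{k+1}=-E_ks_k+\delta_k . \tag{3.2}$$

Suppose $\|E_k\|$ and $\|e_k\|$ are at most $1/(20\kappa)$. The spectrum of $B_k$ then lies in $[1/(2\kappa),2]$. The identity
$$e_{k+1}=B_k^{-1}\big(E_ke_k-(v_k-Ge_k)\big)$$
gives $\|e_{k+1}\|\le\|e_k\|/3$. Consequently $\|\delta_k\|\le2\|e_k\|\,\|s_k\|$ and $\|E_{k+1}\|\le\|E_k\|+4\|e_k\|$. For small $\rho$, induction gives $\|E_k\|\le7\rho$ for all $k$, and (a) and (b) follow.

Part (c) follows from (3.2) and $\|v_{k+1}\|\ge\|e_{k+1}\|/(2\kappa)$. Part (d) follows from $v_{k+1}=-B_{k+1}s_{k+1}$ and the bounds on the spectrum.

For DFP use the same $E_k$ and $w_k$. For BFGS use $E_k=B_k^{-1}-I$ and $w_k=B_k^{-1}v_{k+1}/\|s_k\|$, noting that $E_ks_k=B_k^{-1}(v_{k+1}-\delta_k)$. In both cases
$$\Phi(I+E_k,s_k,s_k)=I+P_kE_kP_k .$$
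So $D_k$ is the difference of two rank-two corrections of the same matrix, and $\|D_k\|=O(\|\delta_k\|/\|s_k\|)$. The same induction keeps every $B_k$ within $O(\rho)$ of $I$, and (a)–(d) follow. ∎

**Lemma 3.3.** Assume (a)–(d) and $\sigma_1\le1$. Then, with $C$ depending only on $b$:

(i) for each integer $L\ge1$, at most $CL\min\{n,d(L)+j(L)\}$ indices have $\|w_k\|\ge16b^2e^{-L}$;

(ii) $j(\Lambda)\le CF(\Lambda)$ for all $\Lambda\ge1$.

*Proof.* (i) Let $j=j(L)$, so that $j\le L$ by (a). Write $E_0=A_0+Z$, where $A_0$ is symmetric, $\operatorname{rank}A_0\le d(L)$, $\|A_0\|\le b$ and $\|Z\|\le be^{-L}$. Define
$$A_{k+1}=P_kA_kP_k+D_k\quad(k<j),\qquad A_{k+1}=P_kA_kP_k\quad(k\ge j).$$
Then $\operatorname{rank}A_j\le\min\{n,d(L)+4j\}$ and $\|A_j\|\le3b$. For $k\ge j$, (a) and (b) give $\|E_k-A_k\|\le3be^{-L}$. Hence $\|w_k-A_ku_k\|\le4be^{-L}$.

If $k\geq j$ and $\|w_k\|\ge16b^2e^{-L}$, this difference is at most $\|w_k\|/(4b)$. By (d), such an index is counted in Lemma 3.1, applied from $A_j$ onwards with $\tau=e^{-L}$ and $\gamma=1/(2b)$. Adding the $j$ earlier indices proves (i).

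(ii) When $L$ exceeds a constant, (c) shows that every index not counted in (i) reduces the error by a factor $e^{-L/2}$. For smaller $L$ we use $j(\Lambda)\le\Lambda$. Thus there is $C_0\ge1$ such that
$$j(\Lambda)\le C_0\big[\Lambda/L+L\min\{n,d(L)+j(L)\}\big],\qquad1\le L<\Lambda. \tag{3.3}$$

Fix an integer $a\ge2C_0$. We show $j(\Lambda)\le a^2F(\Lambda)$ by induction. Let $L$ attain the minimum in (2.4). If $L<a$, then $j(\Lambda)\le\Lambda\le aF(\Lambda)$. Otherwise apply (3.3) with $L'=\lfloor L/a\rfloor$. Since $L+1\le2aL'$, we get
$$j(\Lambda)\le C_0\Big[\frac{2a\Lambda}{L+1}+\frac La\,a^2N(L)\Big]\le2aC_0F(\Lambda)\le a^2F(\Lambda).\qquad∎$$

**Theorem 3.4.** There is $C$, depending only on $\kappa$, such that $K^*(\Lambda)\le CF(\Lambda)$ for all $n$, all $(\sigma_j)$ and all $\Lambda\ge1$. The same bound holds for DFP and BFGS.

*Proof.* Combine Lemmas 3.2 and 3.3. The change of variables for DFP and BFGS shifts $\Lambda$ by a constant, which (2.5) absorbs. ∎

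## 4. The lower bound

In this section $\varepsilon$ is a small absolute constant, fixed in Lemma 4.1. A *block* is a copy of $\mathbb R^3$ on which $G=\operatorname{diag}(1,1,\varepsilon)$. We work in orthogonal sums of blocks. The letter $C$ denotes absolute constants, and $T$ is an integer at least as large as a sufficiently large absolute integer $T_0$.

A *chain* of length $K$ consists of symmetric matrices $E_0,\dots,E_K$, vectors $v_0,\dots,v_K$ and nonzero steps $s_0,\dots,s_{K-1}$ such that
$$E_k=E_{k+1}-S(s_k,v_{k+1}),\qquad v_k=-(G+E_k)s_k\qquad(k<K). \tag{4.1}$$
These are Steps 1 and 2 with $B_k=G+E_k$. They imply $v_{k+1}-v_k-Gs_k=E_{k+1}s_k$. A chain is *admissible* if $v_K=0$ and
$$\|E_k\|\le\varepsilon/10,\qquad \|s_{k+1}\|\le\|s_k\|/4,\qquad \|E_{k+1}s_k\|\le\|s_k\|^2/3 .$$
It is *exact* if every $E_{k+1}s_k$ is zero. Its *rank* is $\operatorname{rank}E_0$, and its *size* is $\max\{\|E_0\|,\|v_0\|\}$. To *extend* a chain means to add new blocks, to add one fixed matrix on those blocks to every $E_k$, and to put further steps in front.

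An admissible chain gives a run. Put $x^*=x_K=0$ and $x_k=x_{k+1}-s_k$. Then
$$\tfrac23\|s_k\|\le\|x_k\|\le\tfrac43\|s_k\|,\qquad \|v_k-Gx_k\|\le\sum_{j\ge k}\|E_{j+1}s_j\|\le\|x_k\|^2 . \tag{4.2}$$

We build chains from the end. A pair $(E,v)$ and a nonzero $s\in\ker E$ determine an exact *backward step* to the pair
$$(E_-,v_-)=(E-S(s,v),\;v-Gs).$$
Let $\Pi$ be the orthogonal projector onto $\ker E$, and let $E^+$ be the pseudoinverse. The *regular* backward step uses
$$s=-\frac{v^\top E^+v}{\|\Pi v\|^2}\,\Pi v, \tag{4.3}$$
provided this vector is defined and nonzero.

The regular step preserves rank. Indeed, write $s=t\,\Pi v/\|\Pi v\|$. The matrix $E_-$ is supported on $\operatorname{span}(\Pi v)\oplus\operatorname{range}E$. Its Schur complement on the first summand is $-\|\Pi v\|/t-v^\top E^+v/t^2$, which is zero.

The first lemma produces a long run in a single block.

**Lemma 4.1.** Let $\varepsilon$ be small enough. Put
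$$c_0=\pm e^{-100T},\qquad p_0=(2,1,-1)^\top/\sqrt6,\qquad s^*=(1,0,2)^\top .$$
From $(E^{(0)},v^{(0)})=(c_0p_0p_0^\top,-Gs^*)$ one can take $T$ regular backward steps. The resulting pairs $(E^{(j)},v^{(j)})$, $0\le j\le T$, have these properties.

(i) $E^{(j)}=c_jp_jp_j^\top$ with $\|p_j\|=1$ and $1\le c_j/c_0\le4^j$. The squared cosine of the angle between $p_j$ and $v^{(j)}$ lies in $[1/4,3/4]$.

(ii) The step $s$ taken from the $j$th pair satisfies
$$\frac{\|v^{(j)}\|}{|c_j|\,\|s\|}\in[\tfrac12,4],\qquad -\frac{s^\top v^{(j)}}{c_j\|s\|^2}\in[\tfrac13,3].$$

(iii) There is $s^\circ\in\ker E^{(T)}$, with $\|s^\circ\|=\|v^{(T)}\|/|c_T|$, for which the following holds. For $t\in[1/2,2]$, the backward step $ts^\circ$ from the last pair gives a matrix $E_-$ with singular values in $[|c_T|/C,\,C|c_T|]$, and
$$\Big|\,c_T\frac{v_-^\top E_-^{-1}v_-}{\|v_-\|^2}-(1-t)\Big|\le\frac14 .$$

*Proof.* The implied constants in this proof are independent of $\varepsilon$ and $T$. We take $T_0$ so large that $4^{T+2}e^{-100T}\le\varepsilon$.

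Backward steps commute with multiplying $v$ and $s$ by a nonzero scalar. We may therefore replace $v^{(j)}$ by a parallel unit vector $p_{j+1}$. Write
$$p_{j+1}=\gamma_jp_j+\sqrt{1-\gamma_j^2}\;q_j,$$
where $q_j$ is a unit vector orthogonal to $p_j$. Substitution in (4.3) gives
$$s=-\frac{\gamma_j^2\,q_j}{c_j\sqrt{1-\gamma_j^2}},\qquad E_-=c_{j+1}p_{j+1}p_{j+1}^\top,\qquad c_{j+1}=\frac{c_j}{\gamma_j^2}.$$
We may take $p_{j+2}$ to be the normalization of
$$Gq_j+c_{j+1}\sqrt{1-\gamma_j^2}\;p_{j+1}. \tag{4.4}$$
Up to errors $O(\varepsilon)$, the first values are
$$p_1=(1,0,0)^\top,\quad\gamma_0^2=\tfrac23,\quad q_0=\tfrac1{\sqrt3}(1,-1,1)^\top,\quad p_2=\tfrac1{\sqrt2}(1,-1,0)^\top,\quad\gamma_1=\tfrac1{\sqrt2}.$$

Let $\xi_j$ be the absolute value of the third coordinate of $p_j$. Suppose $j\ge1$, $\gamma_j^2\in[1/4,3/4]$ and $\xi_j+\xi_{j+1}\le1/10$. The third coordinate of $q_j$ is then at most $2(\xi_j+\xi_{j+1})$ in absolute value. So (4.4) gives
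$$\xi_{j+2}\le6\varepsilon(\xi_j+\xi_{j+1}),\qquad \gamma_{j+1}=\sqrt{1-\gamma_j^2}+O(\xi_j+\xi_{j+1}+|c_{j+1}|).$$
The first inequality bounds all partial sums of $\sum_{j\ge1}\xi_j$ by $O(\varepsilon)$. The second then bounds the total increase of $|\gamma_j^2-1/2|$ by $O(\varepsilon)$. For small $\varepsilon$ the suppositions therefore persist, and $\gamma_j=1/\sqrt2+O(\varepsilon)$ for $1\le j\le T$. This proves (i) and (ii).

For (iii), let $q'$ be a unit normal to $p_T$ and $q_T$. It is within $O(\varepsilon)$ of the third axis. Put $q_\pm=(q_T\pm q')/\sqrt2$ and $s^\circ=q_+/c_T$. In the basis $(q_+,q_-,p_T)$,
$$E_-=\frac{c_T}t\big(J_t+O(\varepsilon)\big),\qquad v_-=-\frac t{c_T}\big(g+O(\varepsilon)\big),$$
where
$$J_t=\begin{pmatrix}-1/2&-1/2&-1/\sqrt2\\-1/2&0&0\\-1/\sqrt2&0&t\end{pmatrix},\qquad g=\begin{pmatrix}1/2\\1/2\\0\end{pmatrix}.$$
Now $\det J_t=-t/4$ and $J_t^{-1}g=(-1,\,1/t,\,-1/(\sqrt2\,t))^\top$. Hence $t\,g^\top J_t^{-1}g/\|g\|^2=1-t$, which proves (iii). ∎

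Next we join many such runs.

**Lemma 4.2.** Let $m\ge1$ and $\lambda=e^{-96T}$. There is an exact admissible chain on $m$ blocks, of length $K=m(T+2)$, with these properties.

(i) $\|s_0\|=\lambda$, $\|s_{K-1}\|\ge e^{-CmT^2}$ and $\|E_k\|\le\lambda$. Both $\|v_{k+1}\|$ and $\|s_{k+1}\|$ are at most $\lambda\|s_k\|$.

(ii) Normalize the $2K$ vectors $s_k,v_k$ with $k<K$. For each $x$ in this list, $\sum_y|x^\top y|\le CT$, the sum being over the list.

(iii) Put $\beta_k=v_{k+1}^\top s_k/\|s_k\|^2$. If $m\ge2$, there are sets $I_+,I_-\subset\{0,\dots,K-2\}$, each with at least $mT/6$ elements, such that $\pm\beta_k\ge e^{-101T}$ on $I_\pm$. Their union contains no two consecutive integers.

*Proof.* We add blocks $H_1,\dots,H_m$ one at a time, and each stage extends the preceding chain.

*Weighted norms.* On the first $i$ blocks define
$$|x|_i=\sum_{l\le i}2^{i-l}\|x_l\|,\qquad |X|_i=\sum_{l,l'\le i}2^{2i-l-l'}\|X_{ll'}\|.$$
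Then $\|x\|\le|x|_i$ and $|xy^\top|_i=|x|_i|y|_i$. The operator norm $\|\cdot\|_{\rm op}$ induced by the vector norm $|\cdot|_i$ satisfies $\|X\|_{\rm op}\le|X|_i$. For symmetric $X$ it dominates $\|X\|$, which is the spectral radius.

Put $\zeta=e^{-200T}$. We maintain that the first pair $(E,v)$ of the chain after stage $i$ satisfies
$$E=(M_1\oplus\dots\oplus M_i)+X_1+\dots+X_i,\qquad v^\top E^{-1}v=0,\qquad 0<|v|_i\le2\|v\|. \tag{4.5}$$
Here each $M_l$ is symmetric with singular values in $[e^{-101T},e^{-97T}]$. Each $X_l$ is symmetric, is supported on the first $l$ blocks, and has $|X_l|_l\le\zeta$.

For $x\in H_{l'}$ we have $X_lx=0$ if $l<l'$, and $|X_lx|_i\le4^{l'-l}\zeta|x|_i$ otherwise. Therefore
$$\|X_1+\dots+X_i\|_{\rm op}\le2\zeta\quad\text{for every }i. \tag{4.6}$$

*The joining step.* At stage $i$, let $(E',v')$ be the first pair of the preceding chain. Rescale all the vectors of that chain so that $\|v'\|=\theta=e^{-C_*T^2}$, where $C_*$ is a large constant chosen below. At stage 1, $E'$ is absent and $v'=0$.

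On $H_i$ use Lemma 4.1 with the sign $(-1)^i$, and add $E^{(0)}$ to every matrix of the preceding chain. Since $p_0^\top s^*=0$, we may take the backward step $s^*$. It gives
$$\tilde E_0=(E'\oplus E^{(0)})-S(s^*,v'),\qquad\tilde v_0=v'+v^{(0)}.$$
Because $v'^\top E'^{-1}v'=0$, the Schur complement of $E'$ in $\tilde E_0$ is exactly $E^{(0)}$. Thus $\tilde E_0$ and $E'\oplus E^{(0)}$ have the same rank.

*The regular steps.* Take $T$ regular backward steps from this pair, obtaining $(\tilde E_j,\tilde v_j)$. We compare them with the pairs $(E'\oplus E^{(j)},v^{(j)})$, which are also related by regular steps. Put
$$\omega_j=|\tilde E_j-(E'\oplus E^{(j)})|_i+\frac{|\tilde v_j-v^{(j)}|_i}{\|v^{(j)}\|},$$
so that $\omega_0\le C\theta$. We claim that if $\omega_j\le e^{-CT}$, then the next step is defined and $\omega_{j+1}\le e^{CT}\omega_j$, with $C$ independent of $i$.

On the circle $|z|=e^{-102T}$, the resolvent of $E'\oplus E^{(j)}$ has $\|\cdot\|_{\rm op}$ at most $e^{103T}$. This follows from (4.5), (4.6) and a Neumann series. The resolvent of $\tilde E_j$ differs from it by at most $e^{CT}\omega_j$. The two matrices have equal rank, so by Weyl's inequality zero is the only eigenvalue of either inside the circle. The formulas
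$$\Pi=\frac1{2\pi\mathrm i}\oint(zI-E)^{-1}dz,\qquad E^+=-\frac1{2\pi\mathrm i}\oint(zI-E)^{-1}\frac{dz}z$$
show that their projectors and pseudoinverses differ by at most $e^{CT}\omega_j$ in $\|\cdot\|_{\rm op}$.

Scale so that $\|v^{(j)}\|=1$. By Lemma 4.1, the unperturbed values of $\|\Pi v\|$, $|v^\top E^+v|$, $\|s\|$ and $\|v_-\|$ lie between $e^{-CT}$ and $e^{CT}$. A regular step consists of a bounded number of sums, products and divisions by these quantities. This proves the claim, together with the same relative error bound for $s$. Hence $\omega_j\le e^{CT^2}\theta$ for $j\le T$, provided $C_*$ is large.

*The opening step.* Let $\tilde\Pi$ project onto $\ker\tilde E_T$, and take the backward step $t\tilde\Pi s^\circ$ with $t\in[1/2,2]$. Compare the result with the pair of Lemma 4.1(iii), with $E'$ adjoined. The error, measured as in $\omega_j$, is at most $e^{CT^2}\theta$. Choose $C_*$ so that this error and all the earlier ones are at most $\zeta^2$.

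The new matrix $E$ is then nonsingular for all these $t$, and $v^\top E^{-1}v$ has opposite signs at $t=1/2$ and $t=2$. Choose $t$ where it vanishes. This restores (4.5), with $M_i$ the matrix $E_-$ of Lemma 4.1(iii).

*Conclusion.* After stage $m$, rescale the vectors so that $\|s_0\|=\lambda$. The bound on $E_k$ follows from (4.5), (4.6) and the error estimates. The ratio $\|v_{k+1}\|/\|s_k\|$ lies in $[e^{-101T},e^{-97T}]$ at regular and opening steps. At joining steps it is $\theta/\sqrt5$, except at the last step of the chain, where it is zero. Since $\|v_k\|$ and $\|s_k\|$ are comparable, (i) and admissibility follow.

Each vector $x$ made at stage $i$ lies in the first $i$ blocks and has $|x|_i\le2\|x\|$. If $y$ was made at a stage $i'\le i$, then $|x^\top y|\le2^{1+i'-i}\|x\|\,\|y\|$. Summing gives (ii).

For (iii), select every other regular step of each stage and use Lemma 4.1(ii). Each sign occurs in at least $m/3$ stages. ∎

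The chain of Lemma 4.2 needs a large initial rank. The next lemma shows that an earlier part of the run can create this rank, using only the errors permitted by (2.1).

**Lemma 4.3.** There is an absolute constant $C_1\geq1$ with the following property. Let $m\ge2$. Every admissible chain of rank at most $mT/20$ and size at most $e^{-C_1mT^2}$ has an admissible extension by $m$ blocks, of rank at most $6m$ and size at most $e^{-T}$.

*Proof.* Put $\eta=e^{-C_1mT^2/4}$. Let $(X,v)$ be the first pair of the given chain, so that $\|X\|,\|v\|\le\eta^4$. Let $V$ be the smallest $G$-invariant subspace containing $v$ and the range of $X$, and let $Q$ project orthogonally onto $V$. Since $G$ has only two eigenvalues,
$$\dim V\le2(mT/20+1)\le mT/6 .$$
On the space $H$ of $m$ new blocks, take the chain $(E_k,v_k,s_k)$ of Lemma 4.2, and put $u_k=s_k/\|s_k\|$.

*Perturbing the steps.* Let $\beta=e^{-101T}$, and let $Y$ be a symmetric operator on $V$ with $\|Y\|\le1$. To each vector $p$ of an orthonormal basis of $V$, assign its own index $k\in I_+$ and its own index $k\in I_-$. At these two indices put
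$$w_k=\tfrac12\sqrt{\beta/|\beta_k|}\;(I\pm Y)p,$$
respectively. Put $w_k=0$ at all other indices. Then
$$\sum_k\beta_kw_kw_k^\top=\beta Y,\qquad\sum_kw_kw_k^\top\preceq I . \tag{4.7}$$
Use the steps $\tilde s_k=s_k+\eta\|s_k\|w_k$. Starting from $\tilde E_K=E_K\oplus X$ and $\tilde v_K=v$, define $\tilde E_k$ and $\tilde v_k$ by (4.1). This extends the given chain. The new matrices and vectors are supported on $H\oplus V$ and depend continuously on $Y$.

*Admissibility.* Put $\omega_k=\|\tilde E_k-E_k\|$. For large $C_1$ we have $\omega_K\le\eta$ and $\omega_{K-1}\le\eta$. For $k<K$, (4.1) gives
$$\|\tilde v_k-v_k\|\le(2\omega_k+\eta)\|s_k\|,\qquad\omega_{k-1}\le C(\omega_k+\eta).$$
Hence $\omega_k\le C^K\eta$. Since $E_{k+1}\tilde s_k=0$, Lemma 4.2(i) gives, for large $C_1$,
$$\|\tilde E_{k+1}\tilde s_k\|\le C^K\eta\,\|\tilde s_k\|\le\|\tilde s_k\|^2/3 .$$
The other admissibility conditions and the bound on the size follow from Lemma 4.2(i) and $\|v\|\le\eta^4$. It remains to choose $Y$ so that $Q\tilde E_0Q=0$.

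*The components in $V$.* Let $\mathcal E$ denote any term of norm at most $C^K\eta$. For large $C_1$ such terms are smaller than $\lambda^2$. Put
$$z_k=\frac{Q\tilde v_k}{\eta\|s_k\|},\qquad r_k=\frac{\|s_{k+1}\|}{\|s_k\|}.$$
We know that $\|z_k\|\le C^K$. By (4.1),
$$\tilde v_k=-(G+\tilde E_K)\tilde s_k+\sum_{j=k}^{K-1}S(\tilde s_j,\tilde v_{j+1})\tilde s_k .$$
Apply $Q$ and divide by $\eta\|s_k\|$. The term with $X$ and the term with $j=K-1$ are of type $\mathcal E$, and we obtain
$$z_k=-Gw_k+\sum_{j=k}^{K-2}\Big[r_j(u_j^\top u_k)z_{j+1}+\Big(\frac{v_{j+1}^\top u_k}{\|s_j\|}-\beta_ju_j^\top u_k\Big)w_j\Big]+\mathcal E .$$
Let $Z$ and $W$ be the matrices with columns $z_k$ and $w_k$. These equations say
$$Z=-GW+Z\Gamma_1+W\Gamma_2+\mathcal E .$$
By Lemma 4.2(i) and (ii), all absolute row and column sums of $\Gamma_1$ and $\Gamma_2$ are at most $CT\lambda$. Their spectral norms obey the same bound. Since $\|W\|\le1$ by (4.7), it follows that
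$$\|Z\|\le2,\qquad\|Z+GW\|\le CT\lambda . \tag{4.8}$$

*Choosing $Y$.* Compressing the first equation of (4.1) to $V$ and summing gives
$$Q\tilde E_0Q=X+\eta^2\Big[\sum_k\beta_kw_kw_k^\top-\sum_{k\le K-2}r_k\big(z_{k+1}w_k^\top+w_kz_{k+1}^\top\big)+\mathcal E\Big].$$
If $w_k\ne0$, then $w_{k+1}=0$. So in the second sum we may replace $z_{k+1}$ by $z_{k+1}+Gw_{k+1}$. By (4.8), that sum has norm at most $CT\lambda^2$. Using (4.7), we conclude that
$$Q\tilde E_0Q=\eta^2\beta\,\big(Y-\Psi(Y)\big),\qquad\|\Psi(Y)\|\le CT\lambda^2/\beta\le1,$$
where $\Psi$ is continuous and takes symmetric values. Brouwer's theorem gives a $Y$ with $Y=\Psi(Y)$. For this $Y$ the $V\times V$ block of $\tilde E_0$ vanishes, so $\operatorname{rank}\tilde E_0\le2\dim H=6m$. ∎

Now assume $n\ge12$ and $\sigma_{12}>0$. Fix $\sigma=c\,\sigma_{12}$, where $c\le\varepsilon/3$ is a small absolute constant. Call an admissible chain *good* if $\|v_0\|\le\sigma$ and the nonzero singular values of $E_0$ are bounded by the corresponding $\sigma_j$. By (4.2), its run then has $\|x_0\|\le\rho$.

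We shall twice use the following consequence of (2.4). If $F(\Lambda)>2$ and $L=\lfloor2\Lambda/F(\Lambda)\rfloor$, then $\Lambda/(L+1)<F(\Lambda)/2$, and so
$$2\le L<\Lambda,\qquad LF(\Lambda)\le2\Lambda,\qquad F(\Lambda)\le2LN(L). \tag{4.9}$$

**Lemma 4.4.** Put $a_1=320C_1$. For every sufficiently large integer $a_2$, depending only on $\sigma_{12}$, the following holds. Let $\Lambda\ge1$ and $r\le\max\{12,N(\Lambda)/a_1\}$ be positive integers. Every admissible chain of rank at most $r$ and size at most $e^{-a_2\Lambda}$ is good, or has a good extension with at most $r$ added dimensions.

*Proof.* We use induction on $\Lambda$. Put $T_1=\max\{T_0,\lceil\log(1/\sigma)\rceil\}$ and take $a_2\ge\max\{720,8C_1T_1^2\}$.

If $r\le\max\{12,d(\Lambda)\}$, the chain is already good. Otherwise $a_1r\le d(\Lambda)+F(\Lambda)<r+F(\Lambda)$. Thus $r\le2F(\Lambda)/a_1$ and $F(\Lambda)>2$. With $L$ as in (4.9),
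$$rL\le4\Lambda/a_1,\qquad r\le4LN(L)/a_1 .$$

Suppose first that $10r\le a_2L$. Take $m=2$ and $T=10r+T_1$. Then $r\le mT/20$, and
$$C_1mT^2\le4C_1(10a_2rL+T_1^2)\le a_2\Lambda .$$
Lemma 4.3 adds six dimensions and gives a chain of rank at most 12 and size at most $\sigma$. This chain is good.

Suppose next that $10r>a_2L$. Take $T=a_2L$ and $m=\lceil20r/T\rceil$, so that $2\le m\le30r/T$. Then
$$C_1mT^2\le30C_1a_2rL\le a_2\Lambda .$$
Lemma 4.3 gives a chain of size at most $e^{-a_2L}$ and rank at most
$$6m\le\frac{180r}{a_2L}\le\frac{N(L)}{a_1}.$$
Apply the induction hypothesis at $L$. The total number of added dimensions is at most $3m+6m\le r$. ∎

**Theorem 4.5.** Assume

(1) $\kappa\ge\kappa_0$, where $\kappa_0=1/\varepsilon$ is an absolute constant;

(2) $n\ge12$ and $\sigma_{12}>0$.

Then there are $c>0$ and $\Lambda_0$, depending only on $\sigma_{12}$, such that the PSB method has $K^*(\Lambda)\ge cF(\Lambda)$ for all $\Lambda\ge\Lambda_0$.

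*Proof.* Let $\Lambda\ge5$, so that $F=F(\Lambda)>2$, and take $L$ from (4.9). We may suppose $a_2\ge12a_1$. Apply Lemma 4.2 with
$$T=a_2L,\qquad m=\Big\lceil\frac F{12a_1L}\Big\rceil .$$
The chain has size at most $e^{-a_2L}$ and length greater than $mT\ge F$.

By (4.9), either $m=1$ or $3m\le N(L)/a_1$. Lemma 4.4 with $r=3m$ therefore gives a good chain in dimension at most $6m\le n$. On any unused coordinates put $G=I$ and $E_k=0$. We obtain an allowed run.

By (4.9) and $F\ge\sqrt\Lambda$,
$$mT^2\le a_2^2(FL+L^2)\le6a_2^2\Lambda .$$
Extension does not change the last step, which is the shortest. By Lemma 4.2(i) and (4.2), every iterate before the last has norm greater than $e^{-a_3\Lambda}$, for an integer $a_3$ depending only on $\sigma_{12}$. Hence $K^*(a_3\Lambda)\ge F(\Lambda)$. Monotonicity and (2.5) give the theorem with $\Lambda_0=5a_3$ and $c=1/(2a_3)$. ∎

## 5. Application

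We first solve (2.4) in four cases. The symbol $\asymp$ means equality up to factors independent of $n$ and $\Lambda$.

**Theorem 5.1.** Fix $\kappa\ge\kappa_0$. For $n\ge12$, and for $\Lambda$ above a threshold independent of $n$, the PSB method has the following worst-case iteration counts. The constants and the threshold may depend on $\kappa$, $r$ and $\alpha$.

| | Bounds on the initial error | Order of $K^*(\Lambda)$ |
|---|---|---|
| (i) | $\sigma_j=\rho$ for $j\le r$ and $0$ afterwards, $12\le r\le n$ | $\min\{\Lambda^{1/\varphi},\sqrt{n\Lambda}\}$ |
| (ii) | $\sigma_j=\rho\exp(-j^{\alpha})$, $\alpha>0$ | $\min\{\Lambda^{p},\sqrt{n\Lambda}\}$, where $p=\max\{\frac{\alpha+1}{2\alpha+1},\frac1\varphi\}$ |
| (iii) | $\sigma_j=\rho j^{-\alpha}$, $\alpha>0$, with $n\ge\Lambda$ | $\Lambda/\log\Lambda$ |
| (iv) | $\sigma_j=\rho$ for all $j$ | $\min\{\Lambda,\sqrt{n\Lambda}\}$ |

*Proof.* By Theorems 3.4 and 4.5, $K^*\asymp F$. The choices $L=0$ and $L=\lfloor\sqrt{\Lambda/n}\rfloor$ always give $F(\Lambda)\le\min\{\Lambda,2\sqrt{n\Lambda}\}$.

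Put $q=1/\varphi$ in case (i) and $q=\max\{1/\alpha,1/\varphi\}$ in case (ii). Let $p=(1+q)/(2+q)$, which is the stated exponent. Then $p\le q$, and $d(L)\le a^2L^q$ for some $a\ge3$. We prove $F(\Lambda)\le a^2\Lambda^p$ by induction. The choice $L=\lfloor\Lambda^{1/(2+q)}/a\rfloor$ gives
$$F(\Lambda)\le a\Lambda^p+2a^2L^{1+q}\le3a\Lambda^p\le a^2\Lambda^p .$$

For the lower bounds, let $L\ge1$ and $0<c\le1/2$. Then
$$\frac\Lambda{2L}+cL\min\{n,L^q\}\ge c\min\{\Lambda^p,\sqrt{n\Lambda}\}. \tag{5.1}$$
If $n\le L^q$, this is the inequality of arithmetic and geometric means. Otherwise compare $L$ with $\Lambda^{1/(2+q)}$.

When $q=1/\varphi$ we have $p=q$. If $F(L)\ge\frac12\min\{L^q,\sqrt{nL}\}$, then $N(L)\ge\frac12\min\{n,L^q\}$. So (5.1) and induction give, whatever the $\sigma_j$,
$$F(\Lambda)\ge\tfrac12\min\{\Lambda^{1/\varphi},\sqrt{n\Lambda}\}.$$
This settles (i), and (ii) for $\alpha\ge\varphi$.

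In the remaining cases, a bounded minimizer $L$ in (2.4) gives $F(\Lambda)\asymp\Lambda$, so only large $L$ matter. For (ii) with $\alpha<\varphi$, use $N(L)\ge c\min\{n,L^{1/\alpha}\}$ in (5.1). For (iv), use $N(L)=n$.

For (iii), the choice $L=\lfloor\frac\alpha2\log\Lambda\rfloor$ gives $N(L)\le\sqrt\Lambda+L$, and hence the upper bound. For the lower bound, note that $N(L)\ge\Lambda$ once $L\ge\alpha\log\Lambda+\log(1/\rho)$. For smaller $L$, the first term of (2.4) is at least of order $\Lambda/\log\Lambda$. ∎

Thus the count $\Lambda/\log\Lambda$ is the true one for polynomially decaying singular values in high dimension. Faster decay improves the count, but only as far as $\Lambda^{1/\varphi}$.

The slow runs do not depend on adversarial gradient errors. They occur in the dog-leg method itself, which is called Algorithm MD in [12].

**Theorem 5.2.** Each run constructed for Theorem 4.5 is generated by the exact gradients of a strongly convex $C^\infty$ function whose Hessian has an absolute Lipschitz constant. It is a run of the dog-leg method without special iterations, if the first step bound exceeds $\|s_0\|$. The same lower bound on the number of iterations holds with forward differences whose step-sizes are nonzero and satisfy (2.3).

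*Proof.* Let $\psi$ be a smooth radial function with a fixed profile, equal to 1 near zero and supported in the ball of radius $1/4$. Put
$$f(x)=\tfrac12x^\top Gx+\sum_{k<K}\psi\Big(\frac{x-x_k}{\|x_k\|}\Big)(v_k-Gx_k)^\top(x-x_k).$$
By (4.2), $\|x_{k+1}\|\le\|x_k\|/2$, so the supports are disjoint and avoid the origin. Thus $\nabla f(x_k)=v_k$, and the Hessian at zero is $G$.

Also by (4.2), the third derivative of $f$ is bounded by an absolute constant, and $\|\nabla^2f-G\|\le C\|x_0\|$. The last quantity is at most $\varepsilon/10$ when the constant in the definition of $\sigma$ is small enough. So $f$ is strongly convex with minimizer zero.

Each $B_k$ is within $\varepsilon/10$ of $G$. It is therefore positive-definite, and the actual reduction in $f$ is at least $7/9$ of the predicted one. The next step bound is then at least $\|s_k\|$, which exceeds $\|s_{k+1}\|$, so full steps are always taken. Since the update has rank two, $\det B_{k+1}/\det B_k\ge(9/11)^2$, and it is never damped.

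Finally, use one constant step-size vector $h$ during these finitely many iterations. If $h$ is small enough, it satisfies (2.3), and by continuity the iterates change arbitrarily little. ∎

The upper bound also applies after a global phase that leaves $B_k$ far from the Hessian. The second conclusion below is the PSB counterpart of the theorem of Ge and Powell [5] for DFP and BFGS.

**Theorem 5.3.** Assume

(1) $x^*$ is a local minimizer of $f$, and the Hessian is positive-definite at $x^*$ and Lipschitz near it;

(2) $x_k\to x^*$ Q-superlinearly, with $x_k\ne x^*$;

(3) for all large $k$, Steps 1 and 2 are used, with exact gradients or with forward differences satisfying (2.3).

Then $\|x_k-x^*\|\le e^{-ck^2}$ for some $c>0$ and all large $k$. Moreover $\sum_k\|B_{k+1}-B_k\|<\infty$, so the matrices converge.

*Proof.* Condition (2.1) holds eventually. Rescale, discard finitely many iterations, and take all $\sigma_j=1$. Properties (a)–(c) of Lemma 3.2 follow from assumption (2) and (3.2), with $b$ depending on the run. Property (d) holds because $s_k=-e_k+o(\|e_k\|)$ and $v_k=Ge_k+o(\|e_k\|)$.

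Lemma 3.3(ii) now gives $j(\Lambda)\le C\sqrt{n\Lambda}$, which is the first assertion. By Lemma 3.3(i), at most $CnL$ indices have $\|w_k\|\ge16b^2e^{-L}$. Hence $\sum_k\|w_k\|<\infty$, and (2.2) gives $\|B_{k+1}-B_k\|\le2\|w_k\|$. ∎

The slow instance in Theorem 4.5 depends on the target accuracy, and the dependence of the constants on $\kappa$ has not been optimized. The construction uses two distinct eigenvalues of $G$, a feature that DFP and BFGS remove by a change of variables. Whether the exponent $1/\varphi$ is sharp for those two methods is not settled here.
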